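\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\cF{\mathcal F}
\def\bfB{\mathbf B}\def\bfG{\mathbf G}\def\bfJ{\mathbf J}\def\bfM{\mathbf M}
\def\tod{\stackrel{d}{\to}}
\newtheorem{Theo}{Theorem}\newtheorem{Prop}{Proposition}\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}\newtheorem{rem}{Remark}

\title{Quasi-likelihood inference for the EGARCH(1,1) model\\ up to the unit root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wintenberger and Cai established the asymptotic normality of the quasi-likelihood estimator in stationary, continuously invertible EGARCH(1,1) models. Their assumptions keep the persistence parameter $\beta$ away from one. We obtain the limit law of the same estimator for $0\le\beta\le1$, including the integrated model and sequences of parameters that approach it at any speed. Continuous invertibility is replaced by an explicit condition in which the Lipschitz coefficient of the filter is penalized by the loss. The estimators of the news impact coefficients remain $\sqrt n$-asymptotically normal. The rate for $\beta$ ranges from $\sqrt n$ to $n^{3/2}$, and at a unit root without drift its $t$-ratio converges to an explicit combination of a Dickey--Fuller and a Gaussian variable. This yields a unit root test for the log-volatility and confidence sets for $\beta$ that are uniformly valid up to $\beta=1$.
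\end{abstract}

\noindent{\bf AMS classification:} 62F12, 62M10, 60H25.\\
{\bf Keywords:} exponential GARCH, invertibility, quasi-likelihood, unit root, uniform inference.

\section{Introduction}

The EGARCH(1,1) model of Nelson \cite{Ne} describes returns $X_t=\sigma_tZ_t$ whose log-volatility $h_t=\log\sigma_t^2$ is an autoregression driven by the iid innovations:
\begin{equation}\label{model}
h_{t+1}=\alpha+\beta h_t+W_t(\theta),\qquad W_t(\theta)=\gamma Z_t+\delta|Z_t|,\qquad\theta=(\alpha,\beta,\gamma,\delta).
\end{equation}
To estimate the true value $\theta_0$, one runs the filter
\begin{equation}\label{filter}
\hat g_{t+1}(\theta)=\alpha+\beta\hat g_t(\theta)+(\gamma X_t+\delta|X_t|)e^{-\hat g_t(\theta)/2}
\end{equation}
from an arbitrary value $\hat g_1$ and computes, on a compact set $\Theta$, the quasi-maximum likelihood estimator (QMLE)
\begin{equation}\label{qmle}
\hat\theta_n\in\mathop{\rm argmin}_{\theta\in\Theta}\sum_{t=1}^n\big(X_t^2e^{-\hat g_t(\theta)}+\hat g_t(\theta)\big).
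\end{equation}

Straumann and Mikosch \cite{SM} proved consistency when \eqref{filter} contracts uniformly on $\Theta$. Wintenberger and Cai \cite{WC} weakened this to a pointwise condition, which gives continuous invertibility. They obtained asymptotic normality when moreover $\E Z_0^4<\infty$ and $\E V_0^2<1$, where $V_t=\beta_0-W_t/2$ and $W_t=W_t(\theta_0)$. Empirical versions of the contraction constraint are studied in \cite{Wi,BGKW}. Sorokin \cite{So} showed that, for innovations with a regular positive density, the sign of $\E\log|V_0|$ decides whether the filter at $\theta_0$ converges.

All these works assume stationarity. Estimates of $\beta$ from daily returns are usually very close to one, and there the contraction condition fails before stationarity does. At $\theta_0$ it reads
$$\E\log\max\Big\{\beta_0,\ \tfrac12W_0\exp\Big(\tfrac12\sum_{k\ge0}\beta_0^kW_{-k-1}\Big)-\beta_0\Big\}<0.$$
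As $\max\{\beta,x-\beta\}\ge x/2$, it forces $\E W_0<2(1-\beta_0)\E\log(4/W_0)$. For Gaussian innovations with $\gamma_0=0$ and $\delta_0=0.2$, every $\beta_0\ge0.98$ is excluded. Likelihood theory without stationarity exists for GARCH models \cite{JR,FZ}, whose filter is linear, and for the dynamic Tobit model \cite{BD}. We know of none for EGARCH.

This paper extends the EGARCH limit theorem of \cite{WC} to $0\le\beta_0\le1$, for the same estimator \eqref{qmle} and under the same condition $\E V_0^2<1$. The true parameter $\theta_n$ may vary with the sample size. With the drift $\mu_n=\alpha_n+\delta_n\E|Z_0|$, Theorem \ref{main} gives the following behaviour for $\hat\beta_n$.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Regime&Rate&Limit of the $t$-ratio\\\hline
stationary&$\sqrt n$&Gaussian\\
mildly integrated&$\sqrt{n/(1-\beta_n)}$&Gaussian\\
(nearly) integrated&$n$&Dickey--Fuller type plus Gaussian\\
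(nearly) integrated, dominant drift&$n^{3/2}|\mu_n|$&Gaussian\\\hline
\end{tabular}
\end{center}
These regimes are familiar for observed autoregressions \cite{Ph,PM}, and the law at the unit root is the one Hansen \cite{Ha} found for Dickey--Fuller regressions with covariates. The difficulty here is that $h_t$ is seen only through a filter that is not a contraction. We deal with it in two steps. First, a penalized Lyapunov condition {\bf(PI)} ensures that a path of the filter can be unstable only by incurring a large loss. This gives a lower bound on the criterion that needs no stationary version of the filter. Second, we compare the filter with a contractive substitute and use the lower bound to control the episodes where the two separate.

For a fixed stationary parameter our result complements \cite{WC} and does not contain it. We assume a logarithmic moment of $Z_0$, we prove consistency in probability only, and we do not claim that {\bf(PI)} holds wherever the contraction condition does.

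Section \ref{sec:inv} treats invertibility and proves the lower bound. The limit theorem is stated and proved in Section \ref{sec:inf}. Section \ref{sec:app} gives explicit parameter sets and uniform confidence sets. The limits of the score and of the information matrix are computed in the Appendix.

\section{Invertibility without stationarity}\label{sec:inv}

\subsection{The model and the filtering error}

The sample of size $n$ follows \eqref{model} with a parameter $\theta_n\in\Theta$ such that $|\beta_n|\le1$ and $\theta_n\to\theta_0$. The initial values $h_1$ and $\hat g_1$ are arbitrary fixed numbers. By conditioning, our limit theorem extends to random initial values independent of $(Z_t)_{t\ge1}$, and so to the stationary solution when $\theta_n=\theta_0$ and $\beta_0<1$. The next two assumptions hold throughout.
\begin{description}
\item[(IN)] The $Z_t$, $t\in\mathbb Z$, are iid and not concentrated on two points, with $\E Z_0=0$, $\E Z_0^2=1$, $\E Z_0^4<\infty$ and $\E(\log Z_0^2)^2<\infty$.
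\item[(MM)] $0\le\beta_0\le1$, $\delta_0\ge|\gamma_0|$, $\delta_0>0$ and $\E V_0^2<1$.
\end{description}
Put $\cF_t=\sigma(Z_k,k\le t)$, $\kappa=\E Z_0^4-1>0$, $V_t(\theta)=\beta-W_t(\theta)/2$ and $\zeta_t=(1,Z_t,|Z_t|)^T$. The support of $Z_0$ has points of both signs, and two points of one sign, so the components of $\zeta_0$ are linearly independent. Also $W_0\ge0$ and $\P(W_0>0)>0$. The letter $C$ denotes constants that may change from line to line.

The error $d_t=d_t(\theta)=\hat g_t(\theta)-h_t$ satisfies
\begin{equation}\label{err}
d_{t+1}=\beta d_t+W_t(\theta)e^{-d_t/2}-W_t(\theta_n)+\alpha-\alpha_n+(\beta-\beta_n)h_t .
\end{equation}
The estimator minimizes $L_n=\sum_{t=1}^nl_t(d_t)$, where
$$l_t(x)=Z_t^2(e^{-x}-1)+x=\psi(Z_te^{-x/2})-\psi(Z_t),\qquad\psi(z)=z^2-1-\log z^2\ge0.$$
The variable $\psi(Z_0)$ is square integrable, and
\begin{equation}\label{psi}
z^2+|\log z^2|\le4(1+\psi(z)).
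\end{equation}

By {\bf(MM)} we can fix $\eta\in(0,1)$ and $p\in(2,3]$ such that $\Lambda_t=|V_t|+\eta(1+|Z_t|)$ satisfies $\|\Lambda_0\|_p<1$. We then fix $r\in(0,1]$ such that
\begin{equation}\label{loc}
|\beta-\tfrac12W_t(\theta)e^{-x/2}|\le\Lambda_t\qquad\text{for }|x|\le r,\ |\theta-\theta_0|\le r.
\end{equation}
On $[-r,r]$ the function $l_t$ is $3(1+Z_t^2)$-Lipschitz. Set
$$\Pi_{s,t}=\Lambda_s\cdots\Lambda_{t-1},\qquad Q_s=\sum_{t\ge s}(1+Z_t^2)\Pi_{s,t},$$
with $\Pi_{s,s}=1$. The sequence $(Q_s)$ is stationary and square integrable, and $Q_s\ge\sup_t\Pi_{s,t}$.

\subsection{Invertibility at the true parameter}

When $\theta=\theta_n=\theta_0$, the error is the Markov chain $d^0_{t+1}=\beta_0d_t^0+W_t(e^{-d_t^0/2}-1)$. Sorokin \cite{So} proved that it tends to $0$ for $\beta_0<1$ under a density assumption. We need the case $\beta_0=1$ as well.

\begin{Prop}\label{inv}
For every initial value, $d_t^0\to0$ a.s., exponentially fast.
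\end{Prop}

\begin{proof}
By \eqref{loc}, convergence implies exponential convergence. Let $\pi(x)$ be the probability of convergence from $d_1^0=x$. If $|x|Q_1\le r$, induction gives $|d_t^0|\le|x|\Pi_{1,t}\to0$. Hence $\pi\ge1/2$ near $0$.

Next we show that $\pi$ is bounded away from $0$ on compact sets. As $\E V_0^2<1$, the support of $W_0$ contains a point $w\ge0$ with $|\beta_0-w/2|<1$. By continuity it suffices to prove that all orbits of $f(x)=\beta_0x+w(e^{-x/2}-1)$ tend to $0$. In the variable $e^{-x/2}$ this is the gamma-Ricker map, whose global stability is known \cite{Li}. We include a short proof.

The case $w=0$ is trivial. For $w>0$, the map $f$ is convex and bounded below, $0$ is its only fixed point, and $f(x)<x$ for $x>0$. So each orbit enters an invariant interval $[\inf f,R]$. By Coppel's theorem \cite{Co}, all orbits of a continuous self-map of a compact interval converge if it has no cycle of period two. Suppose that $2(m-s)$ and $2(m+s)$, $s>0$, form such a cycle. Adding and subtracting the two equations gives
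$$2(1-\beta_0)m=w(e^{-m}\cosh s-1),\qquad2(1+\beta_0)s=we^{-m}\sinh s.$$
Since $w<2(1+\beta_0)$, we get $(1-\beta_0)m>(1+\beta_0)(s\coth s-1)>0$, whence $m>s\coth s-1$. The second equation gives $m<k(s):=\log(\sinh s/s)$. But $k$ is convex with $k(0)=0$, so $k(s)\le sk'(s)=s\coth s-1$, a contradiction.

It remains to exclude $|d_t^0|\to\infty$. We use $F(x)=\log(1+x^+)+x^-$, a variant of the test function of \cite{So}. Let $x'=\beta_0x+W_0(e^{-x/2}-1)$. For $x<0$ we have $x\le x'\le W_0e^{|x|/2}$, so
$$\E F(x')\le F(x)-\tfrac12|x|\P(x'\ge0)+\E W_0,$$
and $\liminf_{x\to-\infty}\P(x'\ge0)\ge\P(W_0>0)$. For $x\ge2$ we have $(x')^+\le x-\min(W_0/2,1)$ and $(x')^-\le(W_0-\beta_0x)^+$. If $\beta_0>0$ this gives
$$\E F(x')\le F(x)-\frac{\E\min(W_0/2,1)}{1+x}+\frac{\E W_0^4}{(\beta_0x)^3},$$
while $\E F(x')\le\E W_0$ if $\beta_0=0$. Thus $\E F(x')\le F(x)$ outside a compact set. Started at any time and stopped on entering that set, $F(d_t^0)$ is a nonnegative supermartingale and has a finite limit. Hence $\liminf|d_t^0|<\infty$ and $\limsup\pi(d_t^0)>0$ a.s. By L\'evy's zero-one law, $\pi(d_t^0)$ tends to the indicator of convergence, which is therefore $1$.
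\end{proof}

\begin{rem}
The bound $\beta_0\le1$ is sharp. If $\beta_0>1$, then $d^0_{t+1}\ge\beta_0d^0_t-W_t$ gives $d_t^0\to\infty$ on the event $\{d_1^0>\sum_{t\ge1}\beta_0^{-t}W_t\}$, which has positive probability for large $d_1^0$.
\end{rem}

\subsection{Penalized invertibility}

The Lipschitz coefficient used in \cite{SM,WC} is a supremum over all states of the filter. We discount each state by the loss incurred there.
\begin{description}
\item[(PI)] The point $\theta\in\R^4$ satisfies {\bf(PI)} if, for some $\lambda>0$,
$$\E\log\sup_{x\in\R}\Big\{|\beta-\tfrac12W_0(\theta)e^{-x/2}|\,e^{-\lambda l_0(x)}\Big\}<0.$$
\end{description}
Put $K=\E\psi(Z_0)=-\E\log Z_0^2$ and $q_\pm=\P(\pm Z_0>0)$. The substitution $v=|Z_0|e^{-x/2}$ turns the inequality into
\begin{equation}\label{PI}
\sum_\pm q_\pm\log H_\lambda\Big(\beta,\frac{\delta\pm\gamma}2\Big)+\lambda K<0,\qquad H_\lambda(\beta,a)=\sup_{v>0}|\beta-av|e^{-\lambda\psi(v)}.
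\end{equation}
So {\bf(PI)} involves neither $\alpha$ nor the true parameter. It defines an open set, since $(1+v)e^{-\lambda\psi(v)}$ is bounded and $H_\lambda$ is therefore Lipschitz. Proposition \ref{explicit} gives a simple sufficient condition.

\begin{Theo}\label{lower}
Let {\bf(PI)} hold at each point of $\Theta$. There are $\epsilon_0>0$ and variables $A_{s,t}=A_{t-s}(Z_s,\dots,Z_{t-1})\ge0$, not depending on $\theta_n$ or on the initial values, such that
\begin{equation}\label{lb}
\sum_{k=s}^{t-1}l_k(d_k(\theta))\ge\epsilon_0\sum_{k=s}^{t-1}(d_k(\theta)^2\wedge1)-A_{s,t}\qquad\text{for all }\theta\in\Theta,\ 1\le s\le t,
\end{equation}
and $\E\sup_{t\ge s}\{A_{s,t}-\epsilon(t-s)\}<\infty$ for every $\epsilon>0$. In particular $A_{1,n+1}=o(n)$ a.s.
\end{Theo}

The proof shows that a path of nearly minimal loss is not expanding, and therefore cannot anticipate the innovations. The second implication is in the spirit of the invariance principle for random dynamical systems \cite{Cr}. We use two standard facts.
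\begin{description}
\item[(F1)] A random walk whose steps are square integrable with negative mean has an integrable supremum \cite{KW}.
\item[(F2)] If the $\Psi_j\ge0$ are identically distributed and square integrable, then for $\epsilon>0$ we have $\E\sup_{j\ge0}(\Psi_j-\epsilon j)\le\sum_j\E(\Psi_0-\epsilon j)^+<\infty$.
\end{description}

\begin{proof}
{\it Step 1: a subadditive process.} It suffices to treat each set of a finite cover of $\Theta$, and then take the smallest $\epsilon_0$ and the largest $A_{s,t}$. By \eqref{PI} and compactness, we may thus assume that for some $\lambda,\eta'>0$
\begin{equation}\label{xi}
\log\big(|\beta-\tfrac12W_k(\theta)e^{-x/2}|+\eta'\big)\le\xi_k+\lambda l_k(x)\qquad\text{for all }x\in\R,\ \theta\in\Theta,
\end{equation}
where $\xi_k$ is a fixed integrable function of $Z_k$ with $\E\xi_0<0$. Let $\epsilon_0=\min(1/3,-\E\xi_0/\lambda)$ and $f_k(x)=\epsilon_0(x^2\wedge1)-l_k(x)$. Then
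$$f_k(x)\le1+\psi(Z_k),\qquad\E f_0(x)=\epsilon_0(x^2\wedge1)-(e^{-x}-1+x)\le0.$$
Call an \emph{orbit} any solution, with arbitrary initial values, of
\begin{equation}\label{orbit}
x_{k+1}=\beta x_k+W_k(\theta)e^{-x_k/2}+b_k+v^T\zeta_k,\qquad b_{k+1}=\omega b_k+w^T\zeta_k,
\end{equation}
where $\theta\in\Theta$, $|\omega|\le1$, and $v,w\in\R^3$ have norm at most $C_0$. We take $C_0$ large enough, depending only on $\Theta$, for the following to hold. First, $x\equiv b\equiv0$ is an orbit. Second, by \eqref{model} and \eqref{err}, $(d_k(\theta))$ is an orbit with $b_k=\alpha-\alpha_n+(\beta-\beta_n)h_k$ and $\omega=\beta_n$.

Define $A_{s,t}$ as the supremum of $\sum_{k=s}^{t-1}f_k(x_k)$ over all orbits started at time $s$. Then \eqref{lb} holds, and
$$0\le A_{s,t}\le\sum_{k=s}^{t-1}(1+\psi(Z_k)),\qquad A_{s,t}\le A_{s,j}+A_{j,t}\quad(s\le j\le t).$$
By Kingman's subadditive ergodic theorem, $A_{0,n}/n$ and $A_{-n,0}/n$ converge a.s. and in $L^1$ to the same constant $a\ge0$. Steps 2 to 4 show that $a=0$.

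{\it Step 2: nearly optimal orbits do not expand.} Consider any orbit with $\sum_{k=1}^nf_k(x_k)\ge A_{1,n+1}-1$. By the two limits above and stationarity, uniformly in such orbits and in $1\le s\le t\le n+1$,
$$\sum_{k=s}^{t-1}f_k(x_k)\ge A_{1,n+1}-1-A_{1,s}-A_{t,n+1}\ge a(t-s)-o_P(n)\ge-o_P(n).$$
Write $\bar V_k=|\beta-\frac12W_k(\theta)e^{-x_k/2}|+\eta'$. By \eqref{xi}, $\log\bar V_k\le\xi_k-\E\xi_0-\lambda f_k(x_k)$. The strong law of large numbers then gives
\begin{equation}\label{noexp}
\max_{1\le s\le t\le n+1}\ \sum_{k=s}^{t-1}\log\bar V_k=o_P(n).
\end{equation}
Moreover $\sum_{k\le n}f_k(x_k)\ge-1$. With \eqref{psi}, this implies that with probability tending to one
\begin{equation}\label{apriori}
\sum_{k=1}^n\big(Z_k^2+Z_k^2e^{-x_k}+|x_k|\big)\le Cn.
\end{equation}
The first equation of \eqref{orbit} then gives $|b_k|\le Cn$ for $k<n$.

{\it Step 3: discretization.} Fix $\epsilon>0$. Take a deterministic $e^{-2\epsilon n}$-net of the set of $(\theta,\omega,v,w,x_1,b_1)\in\R^{13}$ with $|x_1|,|b_1|\le n^2$, having at most $e^{27\epsilon n}$ points for large $n$. Let $(x^*_k,b_k^*)$ be the orbit given by the net point closest to the orbit of Step 2. On the event \eqref{apriori}, since $|\omega|\le1$, we have $|b_k-b_k^*|\le Cn^2e^{-2\epsilon n}$ for $k<n$.

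As $|W_k(\theta)|e^{-x_k/2}\le C\sqrt n$, the map $x\mapsto\beta x+W_k(\theta)e^{-x/2}$ is $\bar V_k$-Lipschitz on $[x_k-1/n,x_k+1/n]$ for large $n$. So, as long as $|x_k-x_k^*|\le1/n$,
$$|x_{k+1}-x_{k+1}^*|\le\bar V_k|x_k-x_k^*|+Cn^2e^{-2\epsilon n}.$$
By \eqref{noexp} and induction, with probability tending to one, $|x_k-x_k^*|\le Cn^3e^{-\epsilon n}\le1/n$ for all $k\le n$. Using \eqref{apriori} once more, we obtain on that event
\begin{equation}\label{net}
A_{1,n+1}\le C+\max_{\rm net}\sum_{k=1}^nf_k(x_k^*).
\end{equation}

{\it Step 4: a union bound.} Let $f_k^M$ be $f_k$ truncated to $[-M,M]$, with $M\ge1$. Then $f_k\le f_k^M+(1+\psi(Z_k)-M)^+$. The functions $x\mapsto(\E\max(f_0(x),-M))^+$ are continuous and decrease to $0$ as $M\to\infty$. They vanish outside a fixed compact set, because $f_0(x)\to-\infty$ a.s. as $|x|\to\infty$. Given $\epsilon'>0$, Dini's theorem therefore provides $M$ such that
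$$\sup_x\E f_0^M(x)\le\epsilon',\qquad\E(1+\psi(Z_0)-M)^+<\epsilon'.$$
For each fixed net point, $x_k^*$ is $\cF_{k-1}$-measurable. The Azuma--Hoeffding inequality gives
$$\P\Big(\sum_{k=1}^nf_k^M(x_k^*)>2\epsilon'n\Big)\le\exp\big(-n\epsilon'^2/(8M^2)\big).$$
Choose $\epsilon$ with $27\epsilon<\epsilon'^2/(8M^2)$. Then \eqref{net} yields $A_{1,n+1}\le C+3\epsilon'n$ with probability tending to one. Hence $a=0$.

{\it Step 5: integrability.} Given $\epsilon>0$, choose $m$ with $\E A_{0,m}<\epsilon m/2$. For $jm\le t<(j+1)m$,
$$A_{0,t}-\epsilon t\le\sum_{i=0}^{j-1}\Big(A_{im,(i+1)m}-\frac{\epsilon m}2\Big)+\Big(\sum_{k=jm}^{(j+1)m-1}(1+\psi(Z_k))-\frac{\epsilon mj}2\Big).$$
Apply {\bf(F1)} to the first term and {\bf(F2)} to the second.
\end{proof}

\section{Statistical inference under penalized invertibility}\label{sec:inf}

\subsection{The limit theorem}

Recall that $\mu_n=\alpha_n+\delta_n\E|Z_0|$. The scale $s_n$ of the log-volatility depends on its persistence.
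\begin{description}
\item[(PE)] One of the following holds, with $c\in[0,\infty)$ and $\nu\in\R$.
\begin{enumerate}
\item[(a)] $\beta_0<1$. Set $s_n=1$.
\item[(b)] $\beta_0=1$, $n(1-\beta_n)\to\infty$ and $s_n\mu_n\to\nu$, where $s_n=(1-\beta_n)^{-1/2}$.
\item[(c)] $n(1-\beta_n)\to c$ and $s_n\mu_n\to\nu$, where $s_n=\sqrt n$.
\item[(d)] $n(1-\beta_n)\to c$ and $\sqrt n|\mu_n|\to\infty$. Set $s_n=n\mu_n$.
\end{enumerate}
\end{description}
Every constant sequence $\theta_n=\theta_0$ satisfies {\bf(PE)}. Up to subsequences, the only case left out is (b) with $s_n|\mu_n|\to\infty$, where $h_1$ is an unbounded number of standard deviations away from the stationary mean.

In case (a), let $h_t^0$ be the stationary log-volatility at $\theta_0$. Let $\bfB=\E[D^0_0D_0^{0T}]$, where $D^0_t$ is the stationary solution of $D^0_{t+1}=V_tD^0_t+(1,h^0_t,Z_t,|Z_t|)^T$. This is the matrix $\bfB$ of \cite{WC}. In the other cases, let $\bfG=\E[G_0G_0^T]$, where $G_t$ is the stationary solution of $G_{t+1}=V_tG_t+\zeta_t$. Both matrices are finite because $\E V_0^2<1$. Put $\varsigma^2={\rm Var}(W_0)>0$ and
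\begin{equation}\label{rho}
\rho={\rm Corr}(Z_0^2,W_0)\sqrt{\frac{1-\E V_0^2}{1-(\E V_0)^2}}\in(-1,1).
\end{equation}

Let $B$ be a standard Brownian motion and $N$ an independent standard Gaussian variable. In case (c), let $Y$ solve $dY=(\nu-cY)dt+\varsigma\,dB$ with $Y(0)=0$. In case (d), let $Y(t)=\int_0^te^{-cs}ds$. In both, put $Y^*=Y-\int_0^1Y$ and $\Omega=\int_0^1Y^{*2}$. In case (b), put $\Omega=\varsigma^2/2$. Finally, let
\begin{equation}\label{T}
\mathcal T=\rho\,\Omega^{-1/2}\int_0^1Y^*dB+\sqrt{1-\rho^2}\,N\quad\text{in case (c)},\qquad\mathcal T=N\quad\text{otherwise}.
\end{equation}

The residuals are $\hat Z_t=X_te^{-\hat g_t(\hat\theta_n)/2}$. With $\hat\kappa=n^{-1}\sum_{t\le n}(\hat Z_t^2-1)^2$, the usual covariance estimate and $t$-ratio are
$$\hat{\mathbf V}=\hat\kappa\Big(\sum_{t=1}^n\nabla\hat g_t(\hat\theta_n)\nabla\hat g_t(\hat\theta_n)^T\Big)^{-1},\qquad T_n(\beta)=\frac{\hat\beta_n-\beta}{\hat{\mathbf V}_{22}^{1/2}}.$$

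\begin{Theo}\label{main}
Assume {\bf(IN)}, {\bf(MM)} and {\bf(PE)}, with $\theta_0$ interior to the compact set $\Theta\subset\R^4$. Assume {\bf(PI)} on $\Theta$; if $\beta_0=1$, it is needed only on $\Theta\cap\{\beta=1\}$.
\begin{enumerate}
\item[(i)] $\hat\theta_n-\theta_n=O_P(n^{-1/2})$, and $\exp(\hat g_{n+1}(\hat\theta_n))/\sigma^2_{n+1}\to1$ in probability.
\item[(ii)] In case (a), $\sqrt n(\hat\theta_n-\theta_n)\tod\mathcal N(0,\kappa\bfB^{-1})$.
\item[(iii)] In cases (b), (c) and (d), with $\bar h_n=n^{-1}\sum_{t\le n}h_t$,
\begin{gather*}
\sqrt n\big(\hat\alpha_n-\alpha_n+(\hat\beta_n-\beta_n)\bar h_n,\ \hat\gamma_n-\gamma_n,\ \hat\delta_n-\delta_n\big)\tod\mathcal N(0,\kappa\bfG^{-1}),\\
\sqrt n\,s_n(\hat\beta_n-\beta_n)\tod\Big(\frac{\kappa}{\bfG_{11}\Omega}\Big)^{1/2}\mathcal T.
\end{gather*}
\item[(iv)] In all cases $T_n(\beta_n)\tod\mathcal T$, and the $t$-ratios of $\gamma$ and $\delta$ are asymptotically $\mathcal N(0,1)$.
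\end{enumerate}
\end{Theo}

The rest of this section proves the theorem. We use the local parameter
$$u=(\alpha-\alpha_n,\ s_n(\beta-\beta_n),\ \gamma-\gamma_n,\ \delta-\delta_n)^T,$$
and regard $d_t$ and $L_n$ as functions of $u$. Let $y_t=h_t/s_n$ and $U_t=(1,y_t,Z_t,|Z_t|)^T$. Then \eqref{err} becomes
\begin{equation}\label{rec}
d_{t+1}=\beta d_t+W_t(\theta)(e^{-d_t/2}-1)+u^TU_t.
\end{equation}
Its linearization is $D_{t+1}=V_t(\theta_n)D_t+U_t$ with $D_1=0$. Put
$$J_n=\frac1n\sum_{t=1}^nD_tD_t^T,\qquad\Delta_n=\frac1{\sqrt n}\sum_{t=1}^n(Z_t^2-1)D_t.$$
The following lemma involves only linear recursions. It is proved in the Appendix.

\begin{lem}\label{lin}
The $y_t$ are bounded in $L^4$, uniformly in $n$ and $t\le n+1$. The inverse of $n^{-1}\sum_{t\le n}U_tU_t^T$ is $O_P(1)$. With $\bar y_n=\bar h_n/s_n$, we have $(\bar y_n,J_n,\Delta_n)\tod(\bar y,\bfJ,\Delta)$, where $\bfJ$ is a.s. positive definite.

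In case (a), $\bfJ=\bfB$. Otherwise, for $v\in\R^4$ and $z=(v_1+\bar yv_2,v_3,v_4)^T$,
$$v^T\bfJ v=z^T\bfG z+\bfG_{11}\Omega v_2^2.$$
In cases (a), (b) and (d), $\bar y$ and $\bfJ$ are deterministic and $\Delta\sim\mathcal N(0,\kappa\bfJ)$. In case (c),
$$v^T\Delta=z^TB^G(1)+v_2\int_0^1Y^*dB^G_1.$$
Here $(B,B^G)$ is a Brownian motion in $\R^{1+3}$, $B^G$ has covariance $\kappa\bfG$, and its first coordinate $B_1^G$ has correlation $\rho$ with $B$.
\end{lem}

\subsection{A contractive substitute for the filter}

Let $n$ be so large that $|s_n|\ge1$ and $|\theta_n-\theta_0|\le r/2$, and let $|u|\le r/2$. Let $\chi$ be the $C^1$ function equal to $e^{-x/2}-1$ on $[-r,r]$ and affine on either side. Define
$$\tilde d_1=0,\qquad\tilde d_{t+1}=\beta\tilde d_t+W_t(\theta)\chi(\tilde d_t)+u^TU_t,\qquad\tilde L_n(u)=\sum_{t=1}^n\tilde l_t(\tilde d_t),$$
where $\tilde l_t(x)=l_t(x)1_{\{|x|\le r\}}$. By \eqref{loc}, this recursion is $\Lambda_t$-Lipschitz on the whole line. Put $R_t=\sup_{0<|u|\le r/2}|\tilde d_t(u)|/|u|$, which is $\cF_{t-1}$-measurable.

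\begin{lem}\label{quad}
The $R_t$ are bounded in $L^p$, uniformly in $n$ and $t\le n+1$. Uniformly in $|u|\le r/2$,
$$\tilde L_n(u)=-\sqrt n\,u^T\Delta_n+\frac n2u^TJ_nu+o_P(n)|u|^2+O_P(n)|u|^p.$$
\end{lem}

\begin{proof}
Write $x_t=O_q(|u|^a)$ when $\sup_u|x_t(u)|/|u|^a$ is bounded in $L^q$ uniformly in $n$ and $t\le n+1$. Let $x_t$ be $\cF_{t-1}$-measurable with $x_1=0$, and let $1\le q\le p$. Independence and $\|\Lambda_0\|_q<1$ show that
\begin{equation}\label{rule}
|x_{t+1}|\le\Lambda_t|x_t|+O_q(|u|^a)\quad\text{implies}\quad x_t=O_q(|u|^a).
\end{equation}
In particular $\tilde d_t$ and $u^TD_t$ are $O_p(|u|)$, which proves the first claim.

With $P_t=(0,1/s_n,-Z_t/2,-|Z_t|/2)^T$, we have
$$\tilde d_{t+1}=V_t(\theta_n)\tilde d_t+u^TU_t+(u^TP_t)\tilde d_t+W_t(\theta)\big(\chi(\tilde d_t)+\tilde d_t/2\big).$$
Since $2<p\le3$, the following bounds hold for all real $x$:
\begin{gather*}
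|\chi(x)+x/2|\le C|x|^{p-1},\qquad|\chi(x)+x/2-x^2/8|\le C|x|^p,\\
|\tilde l_t(x)+(Z_t^2-1)x-Z_t^2x^2/2|\le C(1+Z_t^2)|x|^p.
\end{gather*}
The first bound and \eqref{rule} give $\tilde d_t-u^TD_t=O_{p/(p-1)}(|u|^{p-1})$. H\"older's inequality then gives $\tilde d_t^2-(u^TD_t)^2=O_1(|u|^p)$.

Define quadratic forms in $u$ by $E_1=0$ and
$$E_{t+1}=V_t(\theta_n)E_t+(u^TP_t)(u^TD_t)+\tfrac18W_t(\theta_n)(u^TD_t)^2.$$
Then $E_t=O_{p/2}(|u|^2)$ by \eqref{rule}. For $x_t=\tilde d_t-u^TD_t-E_t$, the difference $x_{t+1}-V_t(\theta_n)x_t$ equals
\begin{multline*}
(u^TP_t)(\tilde d_t-u^TD_t)+W_t(\theta)\big(\chi(\tilde d_t)+\tilde d_t/2-\tilde d_t^2/8\big)\\
+\tfrac18\big(W_t(\theta)-W_t(\theta_n)\big)\tilde d_t^2+\tfrac18W_t(\theta_n)\big(\tilde d_t^2-(u^TD_t)^2\big).
\end{multline*}
Each term is $O_1(|u|^p)$, hence so is $x_t$. Therefore
$$\tilde l_t(\tilde d_t)=-(Z_t^2-1)u^TD_t+\tfrac12(u^TD_t)^2+(Z_t^2-1)\big\{\tfrac12(u^TD_t)^2-E_t\big\}+O_1(|u|^p).$$
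The third term is a quadratic form whose coefficients are martingale differences bounded in $L^{p/2}$. By Burkholder's inequality their sums are $O_P(n^{2/p})=o_P(n)$.
\end{proof}

\subsection{Comparison of the two criteria}

Put $e_t=|d_t-\tilde d_t|$. The two recursions coincide on $[-r,r]$. Thus, if $|\tilde d_t|\le r/4$ and $e_t\le r/2$, then
\begin{equation}\label{couple}
e_{t+1}\le\Lambda_te_t,\qquad|l_t(d_t)-\tilde l_t(\tilde d_t)|\le3(1+Z_t^2)e_t.
\end{equation}
We first compare the criteria on the small ball $\mathcal B_n=\{|u|\le n^{-1/2}\log n\}$. Let $L_\infty=\sum_{t\ge1}l_t(d_t^0)$ with $d_1^0=\hat g_1-h_1$. This series converges a.s. by Proposition \ref{inv}.

\begin{lem}\label{small}
We have $\sup_{\mathcal B_n}|L_n-\tilde L_n-L_\infty|\to0$ in probability. Moreover, for $\epsilon\in(0,r/4)$ there is $t_0$ such that, for large $n$,
\begin{equation}\label{unif}
\P\Big(\sup_{u\in\mathcal B_n}\ \max_{t_0\le t\le n+1}|d_t(u)|\le3\epsilon\Big)\ge1-2\epsilon.
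\end{equation}
\end{lem}

\begin{proof}
As $\max_{t\le n+1}R_t=O_P(n^{1/p})$, we have $\sup_{\mathcal B_n}\max_t|\tilde d_t|=o_P(1)$. By Proposition \ref{inv} and the stationarity of $(Q_t)$, there is $t_0$ with $\P(|d^0_{t_0}|Q_{t_0}>\epsilon)<\epsilon$. For $t\le t_0$, $d_t$ is a continuous function of $(\theta,\theta_n)$, so it tends to $d_t^0$ uniformly on $\mathcal B_n$.

Hence, for large $n$, with probability at least $1-2\epsilon$ we have $|d^0_{t_0}|Q_{t_0}\le\epsilon$, $e_{t_0}Q_{t_0}\le2\epsilon$ and $\max_t|\tilde d_t|\le\epsilon$ on $\mathcal B_n$. On this event, induction with \eqref{couple} gives $e_t\le e_{t_0}\Pi_{t_0,t}\le2\epsilon$ for $t_0\le t\le n+1$. This proves \eqref{unif}. On the same event, the terms $t\ge t_0$ contribute in absolute value at most $6\epsilon$ to $L_n-\tilde L_n$ and at most $3\epsilon$ to $L_\infty$. Each term $t<t_0$ of $L_n-\tilde L_n$ converges to $l_t(d_t^0)$, uniformly on $\mathcal B_n$.
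\end{proof}

Outside $\mathcal B_n$ the filter may leave $[-r,r]$ many times, and we have no control on the length of these excursions. Theorem \ref{lower} nevertheless bounds what they can subtract from the criterion.

\begin{lem}\label{comp}
Let {\bf(PI)} hold on $\Theta$. Uniformly over $\theta\in\Theta$ with $|u|\le r/2$,
$$L_n(u)\ge\tilde L_n(u)-O_P(1)-O_P(n)|u|^p.$$
\end{lem}

\begin{proof}
Let $\epsilon_1=\epsilon_0r^2/(16\log(1/\eta))$. The variable $\log\Lambda_0$ is square integrable with negative mean. So we can choose $\epsilon_2\in(0,r/4]$ such that $\epsilon_1\log\Lambda_k+3\epsilon_2(1+Z_k^2)$ has mean $-3\epsilon<0$. Define
$$\Gamma_s=\sup_{\tau\ge s}\Big\{A_{s,\tau}+\sum_{k=s}^{\tau-1}\big(\epsilon_1\log\Lambda_k+3\epsilon_2(1+Z_k^2)\big)+3Q_\tau\Big\}\ge0.$$
This sequence is stationary, and $\Gamma_s$ depends only on $(Z_k)_{k\ge s}$. Give a drift $-\epsilon(\tau-s)$ to each of the three terms. Then Theorem \ref{lower}, {\bf(F1)} and {\bf(F2)} show that $\E\Gamma_s<\infty$.

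Fix $u$, and call $k\le n$ \emph{exceptional} if $|u|R_k>\epsilon_2$. Let $[s,t)$ be a maximal interval of non-exceptional times. On it $|\tilde d_k|\le\epsilon_2$. We claim that
\begin{equation}\label{exc}
\sum_{k=s}^{t-1}\big(l_k(d_k)-\tilde l_k(\tilde d_k)\big)\ge-\Gamma_s.
\end{equation}
Let $\tau\in[s,t]$ be the smallest integer such that $e_k\le r/2$ for all $k\in[\tau,t)$. By \eqref{couple}, the sum over $[\tau,t)$ is at least $-3Q_\tau$. This settles the case $\tau=s$.

Suppose $\tau>s$, so that $e_{\tau-1}>r/2$. Let $j$ be the number of $k\in[s,\tau)$ with $e_k>r/2$, and put $\bar e_k=\min(1,2e_k/r)$. If $e_k\le r/2$, then $\bar e_{k+1}\le\Lambda_k\bar e_k$. If $e_k>r/2$, then $\bar e_{k+1}\le1\le\eta^{-1}\Lambda_k\bar e_k$, because $\Lambda_k\ge\eta$. Start from $1\le\eta^{-1}\Lambda_{\tau-1}\bar e_{\tau-1}$ and iterate down to $\bar e_s\le1$. This gives $1\le\eta^{-j}\Pi_{s,\tau}$, that is,
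$$j\log(1/\eta)\ge-\sum_{k=s}^{\tau-1}\log\Lambda_k.$$
At each of these $j$ times $|d_k|\ge r/4$. By \eqref{lb},
$$\sum_{k=s}^{\tau-1}l_k(d_k)\ge\frac{\epsilon_0r^2}{16}\,j-A_{s,\tau}\ge-\epsilon_1\sum_{k=s}^{\tau-1}\log\Lambda_k-A_{s,\tau}.$$
Since $|\tilde l_k(\tilde d_k)|\le3\epsilon_2(1+Z_k^2)$ on the interval, \eqref{exc} follows.

At an exceptional time, $l_k(d_k)-\tilde l_k(\tilde d_k)\ge-\psi(Z_k)-3(1+Z_k^2)$. Every maximal interval starts at $1$ or just after an exceptional time. The indicator that $k$ is exceptional is at most $(|u|R_k/\epsilon_2)^p$. Therefore
$$L_n(u)-\tilde L_n(u)\ge-\Gamma_1-\frac{|u|^p}{\epsilon_2^p}\sum_{k=1}^nR_k^p\big\{\psi(Z_k)+3(1+Z_k^2)+\Gamma_{k+1}\big\}.$$
The last sum does not depend on $u$. Its expectation is $O(n)$, as $R_k$ is independent of the factor in braces.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\hat u$ correspond to $\hat\theta_n$, and write $d_t=d_t(\hat u)$. As $\tilde L_n(0)=0$, Lemma \ref{small} gives
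\begin{equation}\label{up}
L_n(\hat u)\le L_n(0)=O_P(1).
\end{equation}
Let $m_n=\inf_{|v|=1}n^{-1}\sum_{t<n}(|v^TU_t|\wedge1)$. Apply $x^2\le(x\wedge1)^{1/2}(1+x^2)$ to $x=|v^TU_t|$ and use the Cauchy--Schwarz inequality. The first two assertions of Lemma \ref{lin} then show that $1/m_n=O_P(1)$.

{\it Reduction when $\beta_0=1$.} By \eqref{up} and \eqref{psi}, $\sum_{t\le n}(|d_t|+Z_t^2e^{-d_t})=O_P(n)$. So \eqref{rec} gives $|\hat u|m_n\le n^{-1}\sum_{t<n}|\hat u^TU_t|=O_P(1)$. As $|s_n|\to\infty$, it follows that $\hat\beta_n\to1$ in probability. Since {\bf(PI)} is an open condition, it holds on $\Theta\cap\{|\beta-1|\le\epsilon\}$ for small $\epsilon$. We may thus assume {\bf(PI)} on all of $\Theta$.

{\it Consistency.} By \eqref{up} and Theorem \ref{lower}, $n^{-1}\sum_{t\le n}(d_t^2\wedge1)=o_P(1)$. By \eqref{rec},
$$|\hat u^TU_t|\wedge1\le(|d_{t+1}|\wedge1)+C(1+|Z_t|)(|d_t|\wedge1).$$
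Averaging over $t<n$ and using the Cauchy--Schwarz inequality gives $(|\hat u|\wedge1)m_n=o_P(1)$. Hence $\hat u=o_P(1)$.

{\it Rate and limit law.} Put $\hat v=\sqrt n\,\hat u$. Lemmas \ref{quad} and \ref{comp} with \eqref{up} now yield
$$\tfrac12\hat v^TJ_n\hat v-\hat v^T\Delta_n\le O_P(1)+o_P(1)|\hat v|^2.$$
By Lemma \ref{lin}, $\hat v=O_P(1)$. Together with \eqref{unif}, this proves (i).

Let $v^*=J_n^{-1}\Delta_n=O_P(1)$. With probability tending to one, $\hat u$ and $v^*/\sqrt n$ lie in $\mathcal B_n$ and correspond to points of $\Theta$. By Lemmas \ref{quad} and \ref{small}, the inequality $L_n(\hat u)\le L_n(v^*/\sqrt n)$ becomes $(\hat v-v^*)^TJ_n(\hat v-v^*)\le o_P(1)$. Thus
$$\sqrt n\,\hat u=J_n^{-1}\Delta_n+o_P(1)\tod\bfJ^{-1}\Delta,$$
jointly with $(\bar y_n,J_n)$. This gives (ii).

When $\beta_0=1$, the form $\bfJ$ is block diagonal in the coordinates $(z,v_2)$, with blocks $\bfG$ and $\bfG_{11}\Omega$. This gives (iii) in cases (b) and (d). In case (c), the coordinates of $\bfJ^{-1}\Delta$ are
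$$z=\bfG^{-1}B^G(1),\qquad v_2=(\bfG_{11}\Omega)^{-1}\int_0^1Y^*dB_1^G.$$
Write $B_1^G=(\kappa\bfG_{11})^{1/2}(\rho B+\sqrt{1-\rho^2}B')$, with $B'$ a standard Brownian motion independent of $B$. Given $B$, the variable $\Omega^{-1/2}\int Y^*dB'$ is standard Gaussian. This completes (iii).

{\it Studentization.} Let $\hat D_t={\rm diag}(1,s_n^{-1},1,1)\nabla\hat g_t(\hat\theta_n)$. Then
$$\hat D_{t+1}=\big(\hat\beta_n-\tfrac12W_t(\hat\theta_n)e^{-d_t/2}\big)\hat D_t+\big(1,\ y_t+d_t/s_n,\ Z_te^{-d_t/2},\ |Z_t|e^{-d_t/2}\big)^T.$$
For $t\le t_0$, $\hat D_t=O_P(1)$. On the event in \eqref{unif}, if $\hat u\in\mathcal B_n$ and $n$ is large, we have for $t\ge t_0$
$$|\hat D_{t+1}-D_{t+1}|\le\Lambda_t|\hat D_t-D_t|+C\epsilon(1+|Z_t|)(1+|D_t|).$$
Iteration bounds $|\hat D_t-D_t|$ by $O_P(1)\Pi_{t_0,t}+\epsilon R'_t$, where $\|R_t'\|_2\le C$ with $C$ independent of $\epsilon$. As $\epsilon$ is arbitrary, $n^{-1}\sum\hat D_t\hat D_t^T=J_n+o_P(1)$.

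Since $\hat Z_t=Z_te^{-d_t/2}$, \eqref{unif} also gives, for nonnegative integers with $i+j\le4$,
\begin{equation}\label{res}
n^{-1}\sum_{t\le n}\hat Z_t^i|\hat Z_t|^j\to\E[Z_0^i|Z_0|^j]\quad\text{in probability}.
\end{equation}
So $\hat\kappa\to\kappa$. Up to the sign of $s_n$, the $i$th $t$-ratio therefore converges in law to $(\bfJ^{-1}\Delta)_i/(\kappa(\bfJ^{-1})_{ii})^{1/2}$. That sign can be negative only in case (d), where the limit is symmetric. Now (iv) follows from (ii), (iii) and the block form of $\bfJ$. \qed

\begin{rem}
Lemmas \ref{lin} to \ref{small} do not use {\bf(PI)}. Without it, they still show that a minimizer of $L_n$ over $\mathcal B_n$ is $O_P(n^{-1/2})$. It is then a local minimizer with probability tending to one, and it satisfies (i) to (iv). The role of {\bf(PI)} is to place the global minimizer in $\mathcal B_n$.
\end{rem}

\section{Applications}\label{sec:app}

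\subsection{Explicit parameter sets}

\begin{Prop}\label{explicit}
Let $q=\min(q_+,q_-)$. Condition {\bf(PI)} holds at every $\theta$ such that
$$0\le\beta\le1,\qquad|\gamma|\le\delta,\qquad0<\delta+|\gamma|\le\frac{4(1+\beta)}{3+e^{K/(2q)}}.$$
\end{Prop}

\begin{proof}
Put $k=K/(2q)$, $\bar a=(\delta+|\gamma|)/2$ and $\lambda=\bar ae^{-k}/2$. For $0\le a\le\bar a$ and $v>0$,
$$\log|\beta-av|\le|\beta-av|-1\le\max(-av,\ \bar av-1-\beta).$$
From $\psi(v)\ge(v-1)^2$, the hypothesis and $ke^{-k}<1/2$, we get
$$\bar av-1-\beta-\lambda\psi(v)\le\bar a(1+e^k/2)-1-\beta\le-\bar a/2<-2\lambda k.$$
From $\psi(v)\ge-1-2\log v$, maximizing at $v=e^{-k}$, we get $-\bar av-\lambda\psi(v)\le-\lambda-2\lambda k$. Hence $\log H_\lambda(\beta,a)\le0$ on $[0,\bar a]$, and $\log H_\lambda(\beta,\bar a)<-2\lambda k=-\lambda K/q$. This gives \eqref{PI}.
\end{proof}

For Gaussian innovations, $q=1/2$ and $e^K<3.57$. So {\bf(PI)} holds on the set
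\begin{equation}\label{gauss}
0\le\beta\le1,\qquad|\gamma|\le\delta,\qquad0<\delta+|\gamma|\le0.6\,(1+\beta),
\end{equation}
for every $\alpha$. Condition {\bf(MM)} holds there too. Indeed, $\gamma^2+\delta^2\le\delta(\delta+|\gamma|)$ gives
$$\E V_0(\theta)^2=\beta^2-\beta\delta\sqrt{2/\pi}+(\gamma^2+\delta^2)/4\le\beta^2+\delta(0.15-0.64\beta)<1,$$
as one sees by separating $\beta\ge1/4$ from $\beta<1/4$. Theorem \ref{main} thus applies at every $\theta_0$ in a compact subset of \eqref{gauss}, with $\Theta$ any sufficiently small compact neighbourhood of that subset. In the example of the introduction, $\gamma_0=0$ and $\delta_0=0.2$, all of $0\le\beta_0\le1$ is covered.

\subsection{A unit root test and uniform confidence sets}

Let $F_{c,\rho}$ be the distribution function of $\mathcal T$ in case (c) with $\nu=0$. It does not depend on $\varsigma$. For $c=0$, it is the law of $\rho\,DF+\sqrt{1-\rho^2}N$, where $DF$ is the limit of the Dickey--Fuller $t$-ratio with intercept. Critical values are tabulated in \cite{Ha}. In the Gaussian example with $\beta_0=1$, $\gamma_0=0$ and $\delta_0=0.2$, one finds $\rho\approx0.92$, so the Dickey--Fuller part dominates.

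Let $\hat\rho$ be \eqref{rho} computed from $\hat\theta_n$ and the empirical law of the residuals, with $\hat\rho=0$ if the formula is undefined. Following the construction for autoregressions \cite{St,Mi}, define for $a\in(0,1)$
$$\mathcal C_n=\big\{\beta\in[0,1]:\ a/2\le F_{n(1-\beta),\hat\rho}(T_n(\beta))\le1-a/2\big\}.$$

\begin{cor}
Assume {\bf(IN)}, and {\bf(PI)} on $\Theta$. Let $\mathcal K$ be a compact subset of the interior of $\Theta$ whose points satisfy {\bf(MM)} and $|\alpha+\delta\E|Z_0||\le C(1-\beta)$ for a fixed $C$. Then
$$\sup_{\theta\in\mathcal K}\big|\P_\theta(\beta\in\mathcal C_n)-(1-a)\big|\to0.$$
The test that rejects $\beta=1$ when $F_{0,\hat\rho}(T_n(1))<a$ has asymptotic level $a$, uniformly on $\mathcal K\cap\{\beta=1\}$.
\end{cor}

The last condition on $\mathcal K$ bounds the stationary mean of the log-volatility when $\beta<1$, and excludes a drift when $\beta=1$.

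\begin{proof}
Any sequence in $\mathcal K$ has a subsequence along which $\theta_n\to\theta_0\in\mathcal K$ and $n(1-\beta_n)\to c\in[0,\infty]$. This subsequence falls in case (a), or in case (b) or (c) with $\nu=0$. By Theorem \ref{main}, $T_n(\beta_n)$ has limit distribution function $F_{c,\rho}$, where $F_{\infty,\rho}$ is standard Gaussian.

By Brownian scaling, $\Omega^{-1/2}\int Y^*dB$ has the law of the same ratio for an Ornstein--Uhlenbeck process of unit rate on $[0,c]$. The ergodic theorem and the martingale central limit theorem show that it is asymptotically $\mathcal N(0,1)$ as $c\to\infty$. Hence $(c,\rho)\mapsto F_{c,\rho}$ is weakly continuous on $[0,\infty]\times(-1,1)$. Each $F_{c,\rho}$ is a continuous function, so this continuity also holds for the uniform norm. By \eqref{res}, $\hat\rho\to\rho$ in probability. Thus $F_{n(1-\beta_n),\hat\rho}(T_n(\beta_n))$ is asymptotically uniform on $[0,1]$, and both claims follow.
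\end{proof}

\section*{Appendix: proof of Lemma \ref{lin}}

{\it The regressor.} With $w_t=W_t(\theta_n)-\E W_t(\theta_n)$, we have
$$h_t=\beta_n^{t-1}h_1+\mu_n\sum_{j=0}^{t-2}\beta_n^j+x_t,\qquad x_t=\sum_{j=1}^{t-1}\beta_n^{t-1-j}w_j.$$
Let $k_n=\min(n,(1-|\beta_n|)^{-1})$. For $t\le n+1$, the second term is at most $|\mu_n|k_n$ in absolute value, and Rosenthal's inequality gives $\|x_t\|_4\le C\sqrt{k_n}$. Both bounds are $O(|s_n|)$ in each case, so $y_t$ is bounded in $L^4$. When $\beta_0=1$,
\begin{equation}\label{slow}
y_{t+1}-y_t=s_n^{-1}(\alpha_n+W_t(\theta_n))-(1-\beta_n)y_t\to0\quad\text{in }L^4,\text{ uniformly in }t\le n.
\end{equation}

Put $\Omega_n=n^{-1}\sum_{t\le n}(y_t-\bar y_n)^2$. We check that $(\bar y_n,\Omega_n)\tod(\bar y,\Omega)$ with $\Omega>0$ a.s.

In case (a), subtracting the two recursions gives $\|h_t-h_t^0\|_2\le Cb^t+o(1)$ uniformly in $t$, for some $b<1$. The ergodic theorem applies, with $\Omega={\rm Var}(h_0^0)>0$.

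In case (b), $\E y_t=\nu(1-\beta_n^{t-1})+o(1)$ and ${\rm Var}(y_t)=\frac12\varsigma^2(1-\beta_n^{2t-2})+o(1)$, uniformly in $t$. For $i=1,2$ we have ${\rm Cov}(x_t^i,x_{t+j}^i)=\beta_n^{ij}{\rm Var}(x_t^i)$. So the averages of $(x_t/s_n)^i$ have variance $O(1/(n(1-\beta_n)))$, and the limit is $(\nu,\varsigma^2/2)$.

In case (c), Donsker's theorem and summation by parts give $y_{\lfloor n\cdot\rfloor+1}\Rightarrow Y$, as in \cite{Ph}. In case (d), $\max_t\|y_t-Y(t/n)\|_4\to0$. In both cases $\bar y=\int_0^1Y$, and $Y$ is a.s. not constant.

Let $\bfM(y)$ be the $4\times3$ matrix with $\bfM(y)^Tv=(v_1+yv_2,v_3,v_4)^T$, so that $U_t=\bfM(y_t)\zeta_t$. For any symmetric $3\times3$ matrix $\Sigma$ and $z=\bfM(\bar y_n)^Tv$,
\begin{equation}\label{block}
\frac1n\sum_{t=1}^nv^T\bfM(y_t)\Sigma\bfM(y_t)^Tv=z^T\Sigma z+\Sigma_{11}\Omega_nv_2^2.
\end{equation}
Take the positive definite matrix $\Sigma=\E[\zeta_0\zeta_0^T]$. The matrices $U_tU_t^T-\bfM(y_t)\Sigma\bfM(y_t)^T$ are martingale differences bounded in $L^2$, so their average tends to $0$. By \eqref{block}, the inverse of $n^{-1}\sum U_tU_t^T$ is $O_P(1)$.

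\medskip
{\it The information matrix.} If $v^TG_0=0$ a.s., the recursion for $G_t$ gives $v^T\zeta_0=0$ a.s., so $v=0$. Thus $\bfG$ is positive definite. The same argument applies to $\bfB$, since $h_0^0$ is nondegenerate and independent of $Z_0$.

In case (a), subtracting the recursions gives
$$\|D_{t+1}-D_{t+1}^0\|_2\le\|\Lambda_0\|_2\|D_t-D_t^0\|_2+\|h_t-h_t^0\|_2+o(1).$$
Hence $n^{-1}\sum\|D_t-D_t^0\|_2^2\to0$, and $J_n\to\bfB$ in probability.

Now let $\beta_0=1$. For $t>m$,
$$D_t=\prod_{i=1}^mV_{t-i}(\theta_n)\,D_{t-m}+\sum_{j=1}^m\prod_{i=1}^{j-1}V_{t-i}(\theta_n)\,\bfM(y_{t-j})\zeta_{t-j}.$$
Put $G_t^m=\sum_{j=1}^m\prod_{i=1}^{j-1}V_{t-i}\,\zeta_{t-j}$. This vector belongs to $L^4$, is independent of $\cF_{t-m-1}$, and tends to $G_t$ in $L^2$ as $m\to\infty$. For $j\le m$, the pair $(y_{t-j},y_{t-m})$ is independent of $(Z_{t-j},\dots,Z_{t-1})$. So \eqref{slow} and $\theta_n\to\theta_0$ give
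\begin{equation}\label{approx}
\limsup_{n\to\infty}\max_{m<t\le n}\|D_t-\bfM(y_{t-m})G_t^m\|_2\le C\|\Lambda_0\|_2^m.
\end{equation}
For $i=0,1,2$, the matrices $y_{t-m}^i(G_t^mG_t^{mT}-\E[G_0^mG_0^{mT}])$ are bounded in $L^2$ and orthogonal at lags of at least $m$. Their averages therefore tend to $0$. Letting $n\to\infty$ and then $m\to\infty$, we get
$$J_n=n^{-1}\sum_{t\le n}\bfM(y_t)\bfG\bfM(y_t)^T+o_P(1).$$
The expression for $\bfJ$ follows from \eqref{block}.

\medskip
{\it The score.} The predictable variation of the martingale $\Delta_n$ is $\kappa J_n$. The variables $(Z_t^2-1)^2|D_t|^2$ are uniformly integrable, because $D_t$ is bounded in $L^p$ by \eqref{rule} and is independent of $Z_t$. So the Lindeberg condition holds. In cases (a), (b) and (d), $\bfJ$ is deterministic, and the martingale central limit theorem \cite[Corollary 3.1]{HH} gives $\Delta_n\tod\mathcal N(0,\kappa\bfJ)$.

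In case (c), $\max_t|y_t|=O_P(1)$ and $\max_t|y_t-y_{t-m}|=o_P(1)$. With \eqref{approx}, this gives $n^{-1}\sum|D_t-\bfM(y_t)G_t|^2=o_P(1)$. By Lenglart's inequality,
$$\Delta_n=n^{-1/2}\sum_{t\le n}\bfM(y_t)(Z_t^2-1)G_t+o_P(1).$$
The vectors $(W_t-\E W_0,(Z_t^2-1)G_t)$ are stationary, ergodic, square integrable martingale differences. Their normalized partial sums converge to a Brownian motion $(\varsigma B,B^G)$ with the same covariance. Replacing $W_t-\E W_0$ by $w_t$ changes these sums by $o_P(1)$ uniformly, so the convergence is joint with that of $y_{\lfloor n\cdot\rfloor+1}$.

By \cite[Theorem 2.2]{KP}, joint weak convergence of adapted integrands and $L^2$-bounded martingale integrators extends to the stochastic integrals. Hence $\Delta_n\tod\int_0^1\bfM(Y)dB^G$, jointly with $(\bar y_n,J_n)$. This is the stated form of $\Delta$.

Finally, let $G_{0,1}$ be the first coordinate of $G_0$. The correlation of $B$ and $B_1^G$ is ${\rm Corr}(Z_0^2,W_0)\,\E G_{0,1}/\bfG_{11}^{1/2}$. Taking moments in $G_{1,1}=1+V_0G_{0,1}$ gives
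$$\E G_{0,1}=\frac1{1-\E V_0},\qquad\bfG_{11}=\frac{1+\E V_0}{(1-\E V_0)(1-\E V_0^2)},$$
the second value being the coefficient $\bfB_{11}$ computed in \cite{WC}. The correlation therefore equals \eqref{rho}. \qed

\end{document}
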